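# The Goh condition along one-sided directions for the Mayer problem with control constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For a singular optimal control on the boundary of the control set $U$, the Goh condition is known for pairs of directions along which the control can be varied with both signs. We show that only one of the two singular directions has to be two-sided. This holds for strong local minimizers of the Mayer problem with $C^2$ data, any closed $U$ and any measurable optimal control. In particular, for a control-affine problem with free endpoint, all the classical Goh conditions hold at almost every time at which the switching vector vanishes and the tangent cone to $U$ is a half-space. On two-sided singular directions we also prove a generalized Legendre-Clebsch condition without regularity assumptions in time: optimality forces the derivative that it involves to exist.

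Finitely many $C^2$ endpoint equalities and inequalities are allowed, without calmness or normality. The directions must then be singular for every multiplier, and other variations must be able to cancel the first order endpoint effect of the one-sided direction. Examples show that this last restriction cannot be dropped and that, for convex $U$, the set of pairs of directions cannot be enlarged in general.

## 1. Introduction

Let $U\subset\mathbb R^m$ be closed, $x_0\in\mathbb R^n$, and
$$K=\{x\in\mathbb R^n:\ \psi_i(x)\le0\ \ (1\le i\le k),\quad \psi_i(x)=0\ \ (k<i\le r)\}.$$
The case $r=0$ is that of a free endpoint. We study the Mayer problem
$$\min\{\varphi(x(1)):\ \dot x(t)=f(t,x(t),u(t)),\ u(t)\in U,\ x(0)=x_0,\ x(1)\in K\},\tag{1}$$
whose Hamiltonian is $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$.

Let $(\bar x,\bar u)$ be a strong local minimizer and $p$ an adjoint state given by the maximum principle. We write $[t]$ for evaluation at $(t,\bar x(t),p(t),\bar u(t))$. Along singular directions, the classical pointwise second order conditions involve the skew-symmetric form
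$$\Omega_t(v,v')=\langle H_{ux}[t]f_u[t]v,v'\rangle-\langle H_{ux}[t]f_u[t]v',v\rangle$$
and, when $H_{ux}[\cdot]$ and $f_u[\cdot]$ are differentiable, the matrix
$$R(t)=\tfrac12f_u^*H_{xx}f_u-H_{ux}f_xf_u+\tfrac12\Big(H_{ux}\frac{df_u}{dt}-\frac{dH_{ux}}{dt}f_u\Big).$$
For an interior control with $H_{uu}=0$, they are the Goh condition $\Omega_t=0$ and the generalized Legendre-Clebsch condition $R(t)\le0$, see [13].

Frankowska and Tonon [10, 11] extended these conditions to boundary controls. Let $P_u$ be the largest subspace of the tangent cone to $U$ at $u$. They assume that the endpoint is free, that a singularity condition holds over a time interval, and that $H_{ux}[\cdot]$ and $f_u[\cdot]$ are Lipschitz. Then Theorems 4.1 and 5.2 of [10] give
$$\Omega_t=0\quad\text{on }P_{\bar u(t)}\times P_{\bar u(t)}$$
when $U$ is a convex polytope or a set of class $C^2$. For polytopes they also give $R(t)\le 0$ on $P_{\bar u(t)}$. On a smooth boundary, the Legendre-Clebsch condition of [11] requires a locally Lipschitz control. Endpoint constraints are treated under a calmness assumption.

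Our main result, Theorem 3.1, concerns any closed $U$ and any measurable $\bar u$. It strengthens these conclusions in two ways.

First, **the second argument of $\Omega_t$ may be one-sided**. For a polytope, a free endpoint and $H_{uu}[t]=0$, we obtain
$$\Omega_t(v,v')=0\quad\text{for all }v\in P_{\bar u(t)}\text{ and all }v'\in T_U(\bar u(t))\text{ with }H_u[t]v'=0 .$$
If $m=2$ and $\bar u(t)\in\partial U$, the Goh condition on $P_{\bar u(t)}\times P_{\bar u(t)}$ is vacuous. The new condition gives $\Omega_t=0$ whenever $\bar u(t)$ is not a vertex and $H_u[t]=0$. The second argument may also be replaced by a distant maximizer of the Hamiltonian. Theorem 3.5 adds mixed conditions of higher order.

Second, **the derivative in the generalized Legendre-Clebsch condition exists automatically**, once the condition is written intrinsically. As an application, Theorem 5.1 complements [10, Theorem 5.2] with a Legendre-Clebsch inequality for merely measurable controls on a $C^2$ boundary.

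For interior controls, the Goh condition has been studied by many authors, see [1, 2, 3, 15]. For control-affine systems with bound constraints, Aronna, Bonnans, Dmitruk and Lotito [5] assume strict complementarity, which excludes one-sided singular directions. Angrisani and Rampazzo [4] allow arbitrary control sets for affine systems, but require the control to be balanced, that is, variable with both signs, in both directions. Frankowska and Hoehener [9] prove Jacobson type inequalities for measurable boundary controls. Second order inequalities for general control sets are also given in [8, 16]. To our knowledge, neither the mixed equality nor the automatic differentiability appears in these works.

We use several known ideas:

- Packets of needle variations are classical, see [12].
- Selecting one multiplier whose second variation has finite index goes back to Milyutin [17] and to Agrachev and Sarychev [3]. Our short proof of this step imitates Lovász's proof of the colorful Helly theorem, see [6].
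- The monotone matrix of Lemma 3.4 comes from the singular linear-quadratic theory of Jacobson and Speyer [14] and Molinari [18]. Here it is constructed for a measurable field of subspaces, without controllability.

Section 2 contains the notations and an integral second order condition. The main theorem is proved in Section 3. Sections 4 and 5 specialize it to polytopes and to sets of class $C^2$. Section 6 discusses its sharpness.

## 2. Preliminaries and notations

Fix a strong local minimizer $(\bar x,\bar u)$ of (1), that is, a minimizer among the feasible trajectories uniformly close to $\bar x$. We assume throughout:

(a) $f$ is measurable in $t$ and of class $C^2$ in $(x,u)$, and $\varphi,\psi_1,\dots,\psi_r$ are of class $C^2$;

(b) for some $\delta>0$ and $\kappa\in L^1(0,1)$, the first and second derivatives of $f(t,\cdot,\cdot)$ are bounded by $\kappa(t)$ when $|x-\bar x(t)|\le\delta$ and $|u-\bar u(t)|\le\delta$.

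We discard the inactive inequalities and set
$$\psi_0=\varphi-\varphi(\bar x(1)),\qquad \psi=(\psi_0,\dots,\psi_r),\qquad N=\mathbb R_+^{k+1}\times\{0\}\subset\mathbb R^{r+1}.$$
Thus $\psi(\bar x(1))=0$. For $u\in U$, the adjacent cone $T_U(u)$ consists of the $v$ with $d_U(u+hv)=o(h)$ as $h\to0+$. The set $T_U^{(2)}(u,v)$ consists of the $w$ with $d_U(u+hv+h^2w)=o(h^2)$.

We use the following selection theorem [7, Theorems III.22 and III.23]. If a set-valued map from $[0,1]$ to a Euclidean space has a Lebesgue$\,\otimes\,$Borel measurable graph, then its domain is measurable, and it has a sequence of measurable selections that is dense in each nonempty value.

**Multipliers.** For small $y$, let $\Phi_t(y)$ be the solution of $\dot x=f(t,x,\bar u(t))$, $x(0)=x_0+y$. It is of class $C^2$ in $y$, with derivatives continuous in $(t,y)$. Put
$$X(t)=\Phi_t'(0),\qquad \Psi=\psi\circ\Phi_1,\qquad A=\Psi'(0),\qquad A(t)=AX(t)^{-1}.$$
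For $\ell\in\mathbb R^{r+1}$, the function $p(t)=-A(t)^*\ell$ solves $-\dot p=H_x[t]$ with $-p(1)=\psi'(\bar x(1))^*\ell$. Let $\Lambda$ be the closed convex cone of all $\ell$ such that $\ell_0,\dots,\ell_k\ge0$ and
$$H[t]=\max_{u\in U}H(t,\bar x(t),p(t),u)\quad\text{a.e.}$$
By separability, the exceptional null set can be taken independent of $\ell$.

**Jets.** A *jet* is a pair $z=(\xi_z,M_z)\in\mathbb R^n\times\mathbb R^{n\times n}$. The jet at time $t$ of a $C^1$ vector field $g$ is
$$j_tg=(G(0),G'(0)),\qquad\text{where } G(y)=\Phi_t'(y)^{-1}g(\Phi_t(y)).$$
For jets $a,b$ and a given $\ell$, set
$$[a,b]=M_b\xi_a-M_a\xi_b,\qquad \omega(a,b)=\langle p(0),[a,b]\rangle=-\langle\ell,A[a,b]\rangle .$$
The Lie bracket $[g_1,g_2]=g_2'g_1-g_1'g_2$ is invariant under $C^2$ changes of variables, so
$$\omega(j_tg_1,j_tg_2)=\langle p(t),[g_1,g_2](\bar x(t))\rangle .$$
In particular, with $J_tv:=j_t\big(f_u(t,\cdot,\bar u(t))v\big)$, we have $\omega(J_tv,J_tv')=\Omega_t(v,v')$.

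**First order variations.** For a control $u(\cdot)$ let $\Delta_u(t,x)=f(t,x,u(t))-f(t,x,\bar u(t))$. Denote by $|g(t)|_{C^i}$ the $C^i$ norm of $g(t,\cdot)$ on the ball $|x-\bar x(t)|\le\delta$.

- A control $u$ is *tame* if $|\Delta_u(\cdot)|_{C^2}$ is integrable.
- A *mixture* is a finite sum $g=\sum\alpha_i\Delta_{u_i}$ with tame $u_i$ and constants $\alpha_i\ge0$. Its *weight* is $\sum\alpha_i$, its *jet* is the function $t\mapsto j_tg(t,\cdot)$, and its *effect* is
$$e(g)=\int_0^1A(t)g(t,\bar x(t))\,dt .$$
- A family $(g^h)$ of mixtures is *small* if, as $h\to0+$, the weights stay bounded, $\int|g^h|_{C^1}=O(h)$ and $\int|g^h|_{C^2}\to0$.

Define the convex cones
$$\mathcal E_0=N+\{e(g):\ g\text{ is a mixture}\},$$
$$\mathcal E=N+\{e:\ e(g^h)=he+O(h^2)\text{ for some small family }(g^h)\}.$$
Taking $g^h=hg$ shows that $\mathcal E_0\subset\mathcal E$. We have $\langle\ell,e(\Delta_u)\rangle=\int_0^1\big(H[t]-H(t,\bar x,p,u)\big)dt$. Moreover, every control becomes tame once it is replaced by $\bar u$ on a suitable set of arbitrarily small measure. Hence $\Lambda$ is the dual cone of both $\mathcal E_0$ and $\mathcal E$. It follows that
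$$E:=\mathcal E\cap(-\mathcal E)\ \subset\ \Lambda^\perp\ \subset\ \overline{\mathcal E_0}.\tag{2}$$
The subspace $E$ consists of the first order effects that can be both produced and cancelled. If $\mathcal E$ is closed, then $E=\Lambda^\perp$. If $r=0$, the maximum principle gives $\Lambda=\mathbb R_+$, so $E=\Lambda^\perp=\{0\}$.

**Definition 2.1** A point $u\in U$ is a *singular value* at $t$ if $A(t)(f(t,\bar x(t),u)-f[t])\in E$. A vector $v\in\mathbb R^m$ is a *singular direction* at $t$ if $A(t)f_u[t]v\in E$ and, for some $w\in T_U^{(2)}(\bar u(t),v)$,
$$H_u[t]w+\tfrac12\langle H_{uu}[t]v,v\rangle=0\qquad\text{for all }\ell\in\Lambda .$$
The *singular cone* $C(t)$ is the closed convex cone generated by the jets $j_t\big(f(t,\cdot,u)-f(t,\cdot,\bar u(t))\big)$ of the singular values and the jets $J_tv$ of the singular directions. Its two-sided part is $L(t)=C(t)\cap(-C(t))$.

When $E=\Lambda^\perp$, in particular for a free endpoint, the two conditions involving $E$ say only that $u$ maximizes the Hamiltonian and that $H_u[t]v=0$, for all $\ell\in\Lambda$.

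**The second variation.** For an integrable jet-valued function $z$, put $Z(t)=\int_0^tz$, $y_z(t)=\int_0^t\xi_z$ and
$$Q(z)=A\int_0^1M_z(t)y_z(t)\,dt+\tfrac12\Psi''(0)(y_z(1),y_z(1))\in\mathbb R^{r+1}.$$
Let $B$ be the symmetric bilinear map with $B(z,z)=Q(z)$. Integration by parts and Fubini's theorem give, with a constant $c$,
$$|B(z,\tilde z)|\le c\int_0^1\big(|Z(1)|+|Z(t)|\big)|\tilde z(t)|\,dt,\tag{3}$$
$$\Big|Q(z)-\tfrac12A\iint_{s<s'}[z(s),z(s')]\,ds\,ds'\Big|\le c|Z(1)|^2.\tag{4}$$

**Lemma 2.2** *Let $(g^h)$ be a small family with jets $z^h$, and let $x^h$ solve $\dot x=f(t,x,\bar u(t))+g^h(t,x)$, $x(0)=x_0$. Then $\|x^h-\bar x\|_\infty=O(h)$ and*
$$\psi(x^h(1))=e(g^h)+Q(z^h)+o(h^2).$$
*The estimates are uniform over uniformly small families.*

**Proof.** Write $x^h(t)=\Phi_t(y(t))$. Then $\dot y=G^h(t,y):=\Phi_t'(y)^{-1}g^h(t,\Phi_t(y))$. For small $y$ and some modulus of continuity $\rho$,
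$$|G^h|+|G^h_y|\le c|g^h(t)|_{C^1},\qquad |G_y^h(t,y)-G^h_y(t,0)|\le c|y|\,|g^h(t)|_{C^2}+\rho(|y|)\,|g^h(t)|_{C^1}.$$
We obtain successively $\|y\|_\infty=O(h)$, $\|y-y_{z^h}\|_\infty=O(h^2)$ and
$$y(1)=y_{z^h}(1)+\int_0^1M_{z^h}y_{z^h}\,dt+o(h^2).$$
Since $Ay_{z^h}(1)=e(g^h)$, Taylor's formula for $\Psi$ ends the proof. ∎

Let $\mathcal C$ be the cone of integrable selections of $C(\cdot)$. By Definition 2.1, $Ay_z(1)\in E$ for all $z\in\mathcal C$.

**Lemma 2.3** *The maps $C(\cdot)$ and $L(\cdot)$ have measurable graphs. There is an $L^1$-dense subset $\mathcal C_0\subset\mathcal C$ with the following property. For all $z\in\mathcal C_0$ and $\varepsilon>0$, there are $\sigma\in N$ and a small family $(g^h)$ such that, for small $h$, the weight of $g^h$ is at most $\varepsilon$, its jet is $hz+o(h)$ in $L^1$, and*
$$|e(g^h)+h^2\sigma-hAy_z(1)|\le\varepsilon h^2 .$$

**Proof.** The singular values $u$ and the pairs $(v,w)$ of Definition 2.1 define set-valued maps with measurable graphs, because the limit defining $T_U^{(2)}$ may be taken over rational $h$. Their values contain $\bar u(t)$ and $(0,0)$ respectively. Choose dense sequences of measurable selections, and call their jets *generators*. The nonnegative rational combinations of generators are dense in $C(t)$ for each $t$. This proves measurability.

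Call a measurable set $F$ *good* for a selection $u(\cdot)$ if $|\Delta_u|_{C^2}$ is bounded on $F$. Call it good for $(v(\cdot),w(\cdot))$ if $v,w$ are bounded on $F$ and $d_U(\bar u+hv+h^2w)=o(h^2)$ uniformly on $F$. By Egorov's theorem, every generator has good sets of measure arbitrarily close to $1$.

Let $\mathcal C_0$ be the convex cone generated by the functions $\mathbf 1_F\zeta$, where $\zeta$ is a generator and $F$ is good for it. To approximate $z\in\mathcal C$, enumerate the rational combinations and choose at each $t$ the first one within a prescribed distance of $z(t)$. Then replace the result by $0$ on a set of small measure, so that only finitely many combinations remain, each on a set that is good for its generators. Thus $\mathcal C_0$ is dense.

The required property is stable under nonnegative combinations, so let $z=\mathbf 1_F\zeta$. If $\zeta$ comes from singular values $u(\cdot)$, set $u=\bar u$ outside $F$ and take $g^h=h\Delta_u$, $\sigma=0$.

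If $\zeta$ comes from $(v,w)$, let $u^h(t)$ be a measurable nearest point of $U$ to $\bar u+hv+h^2w$ on $F$, and let $u^h=\bar u$ elsewhere. By (a), (b) and dominated convergence, $(\Delta_{u^h})$ is small, its jet is $hz+o(h)$, and
$$e(\Delta_{u^h})=h\int_FA(t)f_u[t]v\,dt+h^2\varrho+o(h^2),\qquad \varrho=\int_FA(t)\big(f_u[t]w+\tfrac12f_{uu}[t](v,v)\big)dt.\tag{5}$$
Here $\varrho\in\Lambda^\perp$. Put $\beta=2/\varepsilon$. By (2) there are $\sigma\in N$ and a mixture $g$ with $|\beta\varrho+\sigma+e(g)|<\varepsilon/2$. The family $g^h=\beta^{-1}\Delta_{u^{\beta h}}+h^2g$ is as required. ∎

The condition involving $E$ is automatic for two-sided directions.

**Lemma 2.4** *For a.e. $t$, if $T_U^{(2)}(\bar u(t),v)$ and $T_U^{(2)}(\bar u(t),-v)$ are both nonempty, then $A(t)f_u[t]v\in E$.*

**Proof.** Otherwise, on a set $F$ of positive measure, we can select measurably $v(t)$ and $w_\pm(t)\in T_U^{(2)}(\bar u(t),\pm v(t))$ with $A(t)f_u[t]v(t)\notin E$. Shrinking $F$, we may assume that it is good for both pairs $(\pm v,w_\pm)$, and that a fixed linear form vanishing on $E$ is positive on $A(t)f_u[t]v(t)$ for $t\in F$. Expansion (5) does not use singularity. Applied to both pairs, it gives $\int_FA(t)f_u[t]v\,dt\in E$, a contradiction. ∎

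We now fix the variations that will cancel first order effects. Let $e_1,\dots,e_{2\dim E}$ be the vectors of an orthonormal basis of $E$ together with their opposites. Choose $\sigma_\iota\in N$ and small families $(\gamma^h_\iota)$, with jets $\zeta_\iota^h$, such that
$$e(\gamma_\iota^h)+h\sigma_\iota=he_\iota+O(h^2).$$
From now on, $h$ tends to $0$ along a sequence for which the measures $h^{-1}\sum_\iota|\zeta^h_\iota(t)|\,dt$ converge weakly-$*$ on $[0,1]$. Let $\mu$ be their limit plus the Dirac mass at $1$. By (3), for every integrable $z$,
$$\limsup_{h\to0}|B(z,h^{-1}\zeta_\iota^h)|\le c\int|Z|\,d\mu.\tag{6}$$

**Theorem 2.5 (Integral second order condition)** *Let $q\ge0$ and $\theta_1,\dots,\theta_q\in\mathbb R^{r+1}$. Assume that there is a constant $c_0$ such that, for every $\varepsilon>0$, some $z_1,\dots,z_q\in\mathcal C$ satisfy*
$$|B(z_i,z_j)-\delta_{ij}\theta_i|<\varepsilon,\qquad |Ay_{z_i}(1)|<\varepsilon,\qquad\int|Z_i|\,d\mu<c_0\qquad\text{for all } i,j.\tag{7}$$
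*Then there is $\ell\in\Lambda\setminus\{0\}$ with $\langle\ell,\theta_i\rangle\ge0$ for all $i$.*

**Proof.** Suppose not. The convex cone $\mathcal E_0+\sum_i\mathbb R_+\theta_i$ then has dual cone $\{0\}$, so it equals $\mathbb R^{r+1}$. Let $\Sigma$ be the closed unit ball centered at $d_*=(-1,0,\dots,0)$. Decompose the vertices of a simplex containing $\Sigma$ and interpolate. This gives
$$d=\sigma(d)+e(g_d)+\sum_is_i(d)\theta_i,\qquad d\in\Sigma,$$
where $\sigma(d)\in N$, $s_i(d)\ge0$ and the coefficients of the mixture $g_d$ are affine in $d$. Below, $c$ denotes constants independent of $\varepsilon$, $h$ and $d$.

Fix $\varepsilon\in(0,1)$ and $z_i$ as in (7). By density we may take $z_i\in\mathcal C_0$. Let $(g_i^h)$ be given by Lemma 2.3. Since $Ay_{z_i}(1)\in E$, we can write $-Ay_{z_i}(1)=\sum_\iota\alpha_{i\iota}e_\iota$ with $0\le\alpha_{i\iota}\le\varepsilon$. Set
$$\tilde g_i^h=g_i^h+\sum_\iota\alpha_{i\iota}\gamma_\iota^h$$
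and let $\tilde z_i^h$ be its jet. For small $h$, this mixture has weight at most $c\varepsilon$, and there is $\sigma_i^h\in N$ such that
$$|e(\tilde g_i^h)+\sigma_i^h|\le c\varepsilon h^2,\qquad |B(\tilde z^h_i,\tilde z_j^h)-h^2\delta_{ij}\theta_i|\le c\varepsilon h^2 .$$
The first estimate holds because the terms of order $h$ cancel. The second follows from (6), (7) and $h^{-1}\tilde z_i^h=z_i+\sum_\iota\alpha_{i\iota}h^{-1}\zeta^h_\iota+o(1)$ in $L^1$.

Define
$$g_d^h=\sum_i\sqrt{s_i(d)}\,\tilde g_i^h+h^2g_d,\qquad \sigma^h(d)=\sum_i\sqrt{s_i(d)}\,\sigma_i^h+h^2\sigma(d)\in N .$$
By Lemma 2.2, for small $h$ the corresponding solutions $x_d^h$ satisfy
$$|\psi(x_d^h(1))+\sigma^h(d)-h^2d|\le c\varepsilon h^2\qquad\text{for all }d\in\Sigma .$$
Fix $\varepsilon$, and then $h$, so small that this error is at most $h^2/2$, the weight of $g_d^h$ is at most $1$, and all the $x^h_d$ lie well inside the neighborhood in which $\bar x$ is optimal and the discarded constraints hold.

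Now $g_d^h=\sum_j\alpha_j(d)\Delta_{u_j}$ with finitely many fixed tame controls $u_j$ and continuous $\alpha_j\ge0$. We apply the usual chattering construction. Divide $[0,1]$ into intervals of length $\tau$. In each of them, use the $u_j$ on consecutive subintervals of lengths $\tau\alpha_j(d)$, and use $\bar u$ on the rest.

The indicator of the set where $u_j$ is used depends continuously on $d$ in measure. It tends weakly-$*$ in $L^\infty$ to $\alpha_j(d_0)$ as $(\tau,d)\to(0,d_0)$. By Gronwall's lemma, the resulting trajectories $x_{\tau,d}$ depend continuously on $d$, and $\sup_d\|x_{\tau,d}-x^h_d\|_\infty\to0$ as $\tau\to0$.

For small $\tau$, the continuous map $\Xi(d)=h^{-2}\big(\psi(x_{\tau,d}(1))+\sigma^h(d)\big)$ therefore satisfies $|\Xi(d)-d|\le1$ on $\Sigma$. Brouwer's theorem, applied to $d\mapsto d_*+d-\Xi(d)$, gives $d$ with $\Xi(d)=d_*$. Then $\psi(x_{\tau,d}(1))\in h^2d_*-N$. So $x_{\tau,d}$ is feasible and has a smaller cost than $\bar x$, a contradiction. ∎

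## 3. Second order conditions for closed control constraints

**Theorem 3.1** *Let $U$ be closed and let $(\bar x,\bar u)$ be a strong local minimizer of (1) satisfying (a) and (b). There exist $\ell\in\Lambda\setminus\{0\}$ and a set $\mathcal T\subset[0,1]$ of full measure such that the following holds for every $t\in\mathcal T$.*

*(i) (Mixed Goh condition)*
$$\omega(a,b)=0\qquad\text{for all }a\in L(t),\ b\in C(t).$$

*(ii) (Generalized Legendre-Clebsch condition) There is a symmetric negative semidefinite $n\times n$ matrix $D(t)$ such that, as $s\to t$ in $\mathcal T$,*
$$\omega(a,b)=(s-t)\langle D(t)\xi_a,\xi_b\rangle+o(|s-t|)\,|\xi_a||\xi_b|,$$
*uniformly in $a\in L(s)$ and $b\in L(t)$.*

By (ii), for every measurable selection $a(\cdot)$ of $L(\cdot)$ and a.e. $t$, the function $s\mapsto\omega(a(s),a(t))$ has a nonpositive approximate derivative at $s=t$. If $a(s)=j_sg$ and the data are smooth, this derivative is the classical quantity $\langle p,[[\bar f,g],g]\rangle$, where $\bar f=f(t,\cdot,\bar u(t))$.

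The proof rests on three lemmas. Choose sequences $(a_i)$ and $(b_j)$ of measurable selections that are pointwise dense in the unit balls of $L(\cdot)$ and $C(\cdot)$. Let $\mathcal T_0$ be the set of $t\in(0,1)$ that are Lebesgue points of all these functions and satisfy $\mu(\{t\})=0$. It has full measure.

**Lemma 3.2** *Let $t\in\mathcal T_0$ and $\theta=\pm A[a_i(t),b_j(t)]$. For every $\varepsilon>0$ and every integrable $\chi\ge0$, there is $z\in\mathcal C$ with*
$$|Q(z)-\theta|<\varepsilon,\qquad\int|Z|\,d\mu+\int_0^1|Z|\chi\,ds<\varepsilon .$$

**Proof.** Let $a=\pm a_i$ and $b=b_j$. For $\lambda>0$ and small $\tau>0$ put
$$z=\frac1\tau\Big(\lambda a\,\mathbf 1_{[t,t+\tau)}+\lambda^{-1}b\,\mathbf 1_{[t+\tau,t+2\tau)}-\lambda a\,\mathbf 1_{[t+2\tau,t+3\tau)}\Big)\in\mathcal C.\tag{8}$$
Let $\tau\to0$ with $\lambda$ fixed. Since $t$ is a Lebesgue point, $\iint_{s<s'}[z(s),z(s')]\to2[a(t),b(t)]$. The function $Z$ stays bounded and tends to $\lambda^{-1}b(t)\mathbf 1_{(t,1]}$ at every point other than $t$.

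By (4), $\limsup|Q(z)-\theta|\le c\lambda^{-2}$. Since $\mu(\{t\})=0$, dominated convergence shows that the sum of the two integrals has a limit of order $O(\lambda^{-1})$. Choose $\lambda$ large and then $\tau$ small. ∎

The variation (8) never uses $-b$. It does not close up, but its displacement $\lambda^{-1}b$ can be made arbitrarily small while the bracket it produces stays fixed.

Let $\mathcal L$ be the vector space of integrable selections $z$ of $L(\cdot)$ with $y_z(1)=0$. Let $\Lambda_G$ be the cone of all $\ell\in\Lambda$ orthogonal to all the vectors $\theta$ of Lemma 3.2. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is strictly negative away from $0$.

**Lemma 3.3** *There is $\ell\in\Lambda_G\setminus\{0\}$ such that $\langle\ell,Q(\cdot)\rangle$ has finite index on $\mathcal L$.*

**Proof.** Call a finite set $F\subset\mathcal L$ *orthogonal* if $B(z,\tilde z)=0$ for distinct $z,\tilde z\in F$. We claim that for every such set, including the empty one,
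$$\Lambda(F):=\{\ell\in\Lambda_G:\ \langle\ell,Q(z)\rangle\ge0\text{ for all } z\in F\}\ne\{0\}.$$

Choose finitely many vectors $\theta$ of Lemma 3.2, in opposite pairs, that span the same space as all of them. Given $\varepsilon$, adjoin to $F$ one function from that lemma for each chosen $\theta$, one after another. At each step, take for $\chi$ the sum of the absolute values of the functions already chosen, and take the tolerance in the lemma small enough. By (3) and $|Z(1)|\le\int|Z|\,d\mu$, we obtain (7) for the list formed by the $Q(z)$, $z\in F$, and the chosen $\theta$. Theorem 2.5 proves the claim.

Choose an orthogonal set $F_0$ minimizing the dimension of $W=\Lambda(F_0)\cap(-\Lambda(F_0))$. Let $\mathcal L_0$ be the $B$-orthogonal of $F_0$ in $\mathcal L$. It has finite codimension, so it suffices to bound the index on $\mathcal L_0$.

If $W\neq\{0\}$, minimality gives $W\cap Q(z)^\perp=W$ for all $z\in\mathcal L_0$. Any nonzero $\ell\in W$ then has the required property.

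If $W=\{0\}$, there is an affine hyperplane $\Pi$, not containing $0$, whose intersection with $\Lambda(F_0)$ is a compact base of this cone. For orthogonal $F\subset\mathcal L_0$, the set $\Lambda_1(F)=\Pi\cap\Lambda(F_0\cup F)$ is nonempty, compact and convex. Let $\ell_F$ be its point of least norm. Choose $F_j$, $j\ge1$, such that $|\ell_{F_j}|\to\sup_F|\ell_F|$ and $\ell_{F_j}\to\ell$. Then $\ell\in\Lambda_G\setminus\{0\}$.

We may assume that $F_j$ has at most $r+1$ elements. Indeed, if it has more, apply Helly's theorem to the sets $\Lambda_1(\{z\})$, $z\in F_j$, and the open ball of radius $|\ell_{F_j}|$ centered at $0$. Some $r+2$ of these sets have empty intersection, and the ball must be one of them. Keeping only the corresponding $z$ does not change $\ell_{F_j}$.

Suppose that $\langle\ell,Q\rangle$ is strictly negative on $V\setminus\{0\}$ for a subspace $V\subset\mathcal L_0$ of dimension $(r+1)^2+1$. Fix a norm on $V$ and choose a unit vector $z_j\in V$ that is $B$-orthogonal to $F_j$. The point $\ell_j'=\ell_{F_j\cup\{z_j\}}$ belongs to $\Lambda_1(F_j)$, so
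$$|\ell_j'-\ell_{F_j}|^2\le|\ell_j'|^2-|\ell_{F_j}|^2\to0 .$$
Since $\langle\ell'_j,Q(z_j)\rangle\ge0$, a cluster point $z$ of $(z_j)$ satisfies $\langle\ell,Q(z)\rangle\ge0$. This is a contradiction. ∎

Fix such an $\ell$ and write $\eta_z=M_z^*p(0)$. Then
$$\omega(a,b)=\langle\eta_b,\xi_a\rangle-\langle\eta_a,\xi_b\rangle,\qquad \langle\ell,Q(z)\rangle=-\int_0^1\langle\eta_z,y_z\rangle\,dt\quad\text{for } z\in\mathcal L.\tag{9}$$

**Lemma 3.4** *Assume that $\langle\ell,Q(z)\rangle\ge0$ for all $z\in\mathcal L$ supported in $[\alpha,\beta]$. Then, up to finitely many points, $(\alpha,\beta)$ is a finite union of open intervals $I$ with the following property. There is a nonincreasing symmetric matrix function $S$ on $I$ such that*
$$\omega(a,b)=\langle(S(s)-S(t))\xi_a,\xi_b\rangle\qquad\text{for all }a\in L(s),\ b\in L(t),\tag{10}$$
*whenever $s,t\in I\cap\mathcal T_0$ are points of differentiability of $S$.*

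**Proof.** Let $z$ range over the integrable selections of $L(\cdot)$. The subspaces
$$Y_-(t)=\Big\{\int_\alpha^t\xi_z\Big\},\qquad Y_+(t)=\Big\{\int_t^\beta\xi_z\Big\}$$
are monotone in $t$. Removing finitely many points, we obtain open intervals $I$ on which both are constant. Fix one of them and put $Y=Y_-\cap Y_+$. For $s<t$ in $I$ we have $\int_s^t\xi_z\in Y_-(t)\cap Y_+(s)=Y$. Hence $\xi_a\in Y$ for all $t\in I\cap\mathcal T_0$ and $a\in L(t)$.

For $t\in I$ and $x\in Y$ define
$$V(t,x)=\sup\Big\{q_t(z):\ \int_t^\beta\xi_z=-x\Big\},\qquad q_t(z)=-\int_t^\beta\Big\langle\eta_z(s),\int_s^\beta\xi_z\Big\rangle ds .$$
The admissible set is nonempty because $x\in Y_+$. As $x\in Y_-$, we can fix a selection on $[\alpha,t]$ with $\int_\alpha^t\xi=x$. Its concatenation with any admissible $z$ lies in $\mathcal L$. So the hypothesis and (9) show that $V(t,x)$ is finite.

Since $q_t$ is a quadratic form, $V(t,\lambda x)=\lambda^2V(t,x)$. The bijection $(z,\tilde z)\mapsto(z+\tilde z,z-\tilde z)$ shows that $V(t,\cdot)$ satisfies the parallelogram law. Choose an admissible $z(x)$ depending linearly on $x$. The function $V(t,x)-q_t(z(x))$ has the same two properties and is nonnegative. Its polarization is biadditive and satisfies the Cauchy-Schwarz inequality, hence is bilinear. Therefore $V(t,x)=\frac12\langle S(t)x,x\rangle$ for a symmetric operator $S(t)$ on $Y$, which we extend by $0$ on $Y^\perp$.

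Concatenation also gives, for $t<t+\tau$ in $I$ and any $z$,
$$V(t,x)\ge\int_t^{t+\tau}\Big\langle\eta_z(s),x+\int_t^s\xi_z\Big\rangle ds+V\Big(t+\tau,\ x+\int_t^{t+\tau}\xi_z\Big).$$
With $z=0$, this shows that $S$ is nonincreasing. Let $t\in I\cap\mathcal T_0$ be a point of differentiability of $S$. Take $z=\lambda a_i$ with $\lambda\in\mathbb R$, subtract $V(t,x)$, divide by $\tau$ and let $\tau\to0$:
$$0\ge\lambda\langle\eta_{a_i(t)}+S(t)\xi_{a_i(t)},x\rangle+\tfrac12\langle\dot S(t)x,x\rangle .$$
Since $\lambda$ is arbitrary, density gives $\langle\eta_a,x\rangle=-\langle S(t)\xi_a,x\rangle$ for all $a\in L(t)$ and $x\in Y$. Using this in (9) at the times $s$ and $t$ yields (10). ∎

**Proof of Theorem 3.1.** Take $\ell$ from Lemma 3.3. Since $\ell\in\Lambda_G$, we have $\omega(a_i(t),b_j(t))=0$ for all $i,j$ and all $t\in\mathcal T_0$. By density and homogeneity, (i) holds on $\mathcal T_0$.

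Elements of $\mathcal L$ supported in disjoint intervals are $B$-orthogonal, because $y_z$ vanishes outside any interval supporting $z$. As the index is finite, all but finitely many points of $(0,1)$ have a neighborhood $[\alpha,\beta]$ to which Lemma 3.4 applies.

Countably many of the resulting intervals $I$ cover almost all of $[0,1]$. On each of them $S$ is monotone, hence differentiable almost everywhere with $\dot S\le0$. Let $\mathcal T$ be the part of $\mathcal T_0$ covered by these intervals, with the points of nondifferentiability of all the functions $S$ removed. Then (10) gives (ii) with $D(t)=\dot S(t)$. ∎

When the Legendre-Clebsch quantity vanishes, the mixed condition passes to the derivatives of the two-sided direction.

**Theorem 3.5** *In the setting of Theorem 3.1, let $r=0$ and $\ell=1$. Let $a(\cdot)$ be a jet-valued function of class $C^q$ on an open interval $I$, with $a(s)\in L(s)$ a.e. Assume that $\omega(a(s),a(s'))=o(|s-s'|^{2q})$ as $|s-s'|\to0$, locally uniformly. Then, for a.e. $t\in I$,*
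$$\omega(a^{(i)}(t),b)=0\qquad\text{for all }b\in C(t),\ 0\le i\le q .$$

**Proof.** Since $E=\{0\}$, Theorem 2.5 applied to a single function gives $Q\ge0$ on $\mathcal C$. Fix $t\in I\cap\mathcal T_0$ and $b=b_j$. Choose a polynomial $\chi$ such that $\int_0^1\chi(s)s^lds$ equals $0$ for $l<i$ and $i!$ for $l=i$. In (8), multiply the first term by $\tau^{-i}\chi((s-t)/\tau)$ and the third by $\tau^{-i}\chi((s-t-2\tau)/\tau)$. The new function $z$ is still in $\mathcal C$.

By Taylor's formula, its integrals over the three intervals tend to $\lambda a^{(i)}(t)$, $\lambda^{-1}b(t)$ and $-\lambda a^{(i)}(t)$ as $\tau\to0$. In $\iint_{s<s'}\omega(z(s),z(s'))$, the pairs lying in one and the same interval contribute $\tau^{-2i}o(\tau^{2q})+o(1)=o(1)$. Thus (4) gives
$$0\le-\omega(a^{(i)}(t),b(t))+c\lambda^{-2}.$$
Let $\lambda\to\infty$, replace $a$ by $-a$, and use the density of the $b_j$. ∎

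For example, let $f=f_0(x)+\sum u_ig_i(x)$ be smooth and let $\bar u$ be smooth on $I$. Suppose that $j_tg_1\in L(t)$ and $\langle p,[[\bar f,g_1],g_1]\rangle=0$ on $I$. The smooth antisymmetric function $\omega(j_sg_1,j_{s'}g_1)$ is then $O(|s-s'|^3)$. Hence $\langle p,[[\bar f,g_1],g_2]\rangle=0$ at a.e. $t\in I$ with $j_tg_2\in C(t)$.

**Remark 3.6** We relate (ii) to the matrix $R(t)$. Differentiating $\Phi_s'(y)^{-1}g(\Phi_s(y))$ in $y$, we find that the jet $J_sv$ has
$$\xi=X(s)^{-1}f_u[s]v,\qquad\eta=X(s)^*H_{ux}[s]^*v-\Gamma(s)\xi,$$
where $\Gamma(s)=\langle p(s),\Phi_s''(0)\rangle=\int_0^sX^*H_{xx}X$. Hence, by (9), at a.e. $t$ at which $H_{ux}[\cdot]$ and $f_u[\cdot]$ are differentiable,
$$\omega(J_sv,J_tv')=\Omega_t(v,v')+(s-t)\rho_t(v,v')+o(|s-t|)|v||v'|$$
for a bilinear form $\rho_t$. Direct computation gives $\rho_t(v,v)=\langle\eta,\dot\xi\rangle-\langle\dot\eta,\xi\rangle=2\langle R(t)v,v\rangle$.

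Set $\Upsilon_t(v,v')=\langle D(t)\xi_{J_tv},\xi_{J_tv'}\rangle-\rho_t(v,v')$. Comparison with (ii) shows that, for $J_sv\in L(s)$, $J_tv'\in L(t)$ and $s\to t$ in $\mathcal T$,
$$\Omega_t(v,v')=(s-t)\Upsilon_t(v,v')+o(|s-t|)|v||v'|.\tag{11}$$
Since $D(t)\le0$, we also have
$$2\langle R(t)v,v\rangle\le-\Upsilon_t(v,v)\qquad\text{for all }v\in\mathbb R^m.\tag{12}$$

## 4. Second order conditions on convex polytopes

In this section and the next, the assumptions of Theorem 3.1 are in force. The objects $p$, $\Omega_t$ and $R(t)$ correspond to the multiplier given by that theorem.

**Theorem 4.1** *Let $U$ be an intersection of finitely many closed half-spaces.*

*(i) For a.e. $t$, we have $\Omega_t(v,v')=0$ whenever*
$$v\in P_{\bar u(t)},\qquad v'\in T_U(\bar u(t)),\qquad A(t)f_u[t]v'\in E,$$
*and $\langle H_{uu}[t]v,v\rangle=\langle H_{uu}[t]v',v'\rangle=0$ for all $\ell\in\Lambda$. The condition involving $E$ holds automatically for $v'\in P_{\bar u(t)}$. For a free endpoint it reduces to $H_u[t]v'=0$.*

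*(ii) We have $R(t)\le0$ on $P_{\bar u(t)}$ at a.e. $t$ at which $H_{ux}[\cdot]$ and $f_u[\cdot]$ are differentiable and the quadratic form $H_{uu}[t]$ vanishes on $P_{\bar u(t)}$ for all $\ell\in\Lambda$.*

**Proof.** For a polytope, $0\in T_U^{(2)}(u,v)$ for every $v\in T_U(u)$. By Lemma 2.4, the vectors $v$, $-v$ and $v'$ in (i) are singular directions. So Theorem 3.1(i) applies.

For (ii), note that $P_u$ takes finitely many values. Fix one of them, $P$, and let $F$ be the set of $s\in\mathcal T$ with $J_sP\subset L(s)$. It contains almost all the times considered in (ii) at which $P_{\bar u(t)}=P$. All but countably many points of $F$ are accumulation points of $F$. At almost every such time considered in (ii), (11) with $v=v'\in P$ gives $\Upsilon_t(v,v)=0$. We conclude by (12). ∎

For $r=0$ and $v'\in P_{\bar u(t)}$, this gives the conclusions of [10, Theorem 4.1]. For affine systems, no structure of $U$ is needed.

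**Corollary 4.2** *Let $f=f_0(x)+\sum_{i=1}^mu_ig_i(x)$, let $U$ be any closed set, and assume that $E=\Lambda^\perp$, as is the case for a free endpoint. Let $U_t$ be the set of points of $U$ that maximize the Hamiltonian at time $t$ for all $\ell\in\Lambda$. Let $\mathcal K_t$ be the closed convex cone generated by $U_t-\bar u(t)$. Then, for a.e. $t$,*
$$\sum_{i,j}v_iv'_j\langle p(t),[g_i,g_j](\bar x(t))\rangle=0\qquad\text{for all }v\in\mathcal K_t\cap(-\mathcal K_t),\ v'\in\operatorname{span}\mathcal K_t .$$
*In particular, $\langle p(t),[g_i,g_j](\bar x(t))\rangle=0$ for all $i,j$ at a.e. $t$ at which $\mathcal K_t$ contains a half-space.*

**Proof.** Each $u\in U_t$ is a singular value, with jet $J_t(u-\bar u(t))$. Hence $J_t\mathcal K_t\subset C(t)$, and Theorem 3.1(i) gives the first claim. A skew-symmetric form whose kernel contains a hyperplane is zero, which gives the second. ∎

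## 5. Second order conditions for smooth control constraints

Let $U$ be of class $C^2$, so that its oriented distance $b_U$ is of class $C^2$ near $\partial U$. When $\bar u(t)\in\partial U$, the outward unit normal is $\nu(t)=\nabla b_U(\bar u(t))$, and $P_{\bar u(t)}=\nu(t)^\perp$.

**Theorem 5.1** *Let $F$ be the set of times at which $\bar u(t)\in\partial U$ and the quadratic form $H_{uu}[t]-|H_u[t]|\,b_U''(\bar u(t))$ vanishes on $P_{\bar u(t)}$ for all $\ell\in\Lambda$. The following holds for a.e. $t\in F$.*

*(i) $\Omega_t=0$ on $P_{\bar u(t)}\times P_{\bar u(t)}$.*

*(ii) If $E=\Lambda^\perp$, and if $H_u[t]=0$ and $H_{uu}[t]=0$ for all $\ell\in\Lambda$, then $\Omega_t=0$ on $\mathbb R^m\times\mathbb R^m$.*

*(iii) Let $H_{ux}[\cdot]$ and $f_u[\cdot]$ be differentiable at $t$. If $\Omega_t=0$ on $\mathbb R^m\times\mathbb R^m$, then $R(t)\le0$ on $P_{\bar u(t)}$. Otherwise $\nu$ has an approximate derivative $\dot\nu(t)$, and*
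$$2\langle R(t)v,v\rangle\le\langle\dot\nu(t),v\rangle\,\Omega_t(\nu(t),v)\qquad\text{for all }v\in P_{\bar u(t)} .$$

**Proof.** The maximum condition gives $H_u[t]=|H_u[t]|\nu(t)^*$. For $v\in P_{\bar u(t)}$, Taylor's formula for $b_U$ shows that
$$w=-\tfrac12\langle b_U''(\bar u(t))v,v\rangle\nu(t)\in T_U^{(2)}(\bar u(t),\pm v).$$
By Lemma 2.4 and the definition of $F$, both $v$ and $-v$ are singular directions. Thus $J_tP_{\bar u(t)}\subset L(t)$ for a.e. $t\in F$, and (i) follows.

Under the assumptions of (ii), $-\nu(t)$ is a singular direction with $w=0$. Hence $\Omega_t(v,\nu(t))=0$ for all $v\in P_{\bar u(t)}$. Together with (i) and skew-symmetry, this proves (ii).

For (iii), we may assume that $t$ is a density point of $F$ and a point of approximate continuity of $\nu$. Let $s\to t$ in a subset of $F\cap\mathcal T$ of density one at $t$, on which $J_sP_{\bar u(s)}\subset L(s)$ and $\nu(s)\to\nu(t)$. Given $v,v'\in P_{\bar u(t)}$, apply (11) to $v-\langle v,\nu(s)\rangle\nu(s)\in P_{\bar u(s)}$ and $v'$. In view of (i),
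$$\frac{\langle v,\nu(s)\rangle}{s-t}\,\Omega_t(\nu(s),v')\longrightarrow-\Upsilon_t(v,v').\tag{13}$$
If $\Omega_t=0$, then $\Upsilon_t(v,v)=0$ and (12) applies.

Otherwise, by (i), there is $v'\in P_{\bar u(t)}$ with $\Omega_t(\nu(t),v')\ne0$. Then (13) shows that $\langle v,\nu(s)\rangle/(s-t)$ converges for every $v\perp\nu(t)$. Since $|\nu|=1$, it follows that $\langle\nu(s),\nu(t)\rangle=1+O(|s-t|^2)$. So $\dot\nu(t)$ exists. Finally, (13) with $v'=v$ and (12) give the inequality. ∎

For $r=0$, assertion (i) is the conclusion of [10, Theorem 5.2], here without Lipschitz assumptions in time and without singularity at neighboring times.

## 6. Sharpness and the role of the endpoint constraints

We first show that the set of pairs in Corollary 4.2 cannot be enlarged in general, whatever the convex set $U$ and the point of $U$ under consideration.

**Proposition 6.1** *Let $U$ be closed and convex, $0\in U$, $T=T_U(0)$ and $P=T\cap(-T)$. Let $\Omega$ be a skew-symmetric form on $\mathbb R^m$, and let $R$ be a symmetric matrix with $\langle Rv,v\rangle<0$ for $v\in P\setminus\{0\}$. Consider the problem*
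$$\min\ \lambda|x(1)|^2-\int_0^1\big(\tfrac12\Omega(x,u)+\langle Rx,x\rangle\big)dt,\qquad\dot x=u\in U,\quad x(0)=0,$$
*written in Mayer form. The control $\bar u=0$ satisfies the maximum principle with $H_u=0$, $\Omega_t=\Omega$ and $R(t)=R$. It is a strong local minimizer for some $\lambda>0$ if and only if $\Omega=0$ on $P\times T$. In that case it is a global minimizer for all large $\lambda$.*

**Proof.** The adjoint state is $(0,-1)$, so $H=\frac12\Omega(x,u)+\langle Rx,x\rangle$. This gives the stated values of $H_u$, $\Omega_t$ and $R(t)$. Necessity follows from Corollary 4.2, since $\mathcal K_t=T$.

Conversely, let $\Omega=0$ on $P\times T$ and let $\pi$ be the orthogonal projection onto $P^\perp$. The closed convex cone $\pi T=T\cap P^\perp$ contains no line. Hence there is $\theta\in P^\perp$ with $|\pi u|\le\langle\theta,u\rangle$ on $T$. Every trajectory satisfies $x(t)\in T$ and
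$$|\pi x(t)|\le\int_0^1|\pi u|\,ds\le|\theta||x(1)| .$$
Moreover $\Omega(x,u)=\Omega(\pi x,\pi u)$, and $\langle Rx,x\rangle\le c|\pi x|^2$ because $R$ is strictly negative on $P$. So the cost is at least $(\lambda-c')|x(1)|^2$, with $c'$ independent of $\lambda$. ∎

The proposition also shows that $R(t)$ need not have a sign along one-sided directions.

For a concrete case, take $U=[-1,1]\times[0,1]$, $\Omega(v,v')=v_1v_2'-v_2v_1'$ and $R=-I$. As $P$ is a line, the control $\bar u=0$ satisfies the conclusions of [10, Theorem 4.1]. It is not balanced in the second direction, so the Goh condition of [4] does not apply either. Corollary 4.2 shows that it is not optimal, for any $\lambda$.

Next we show that $E$ cannot be replaced by $\Lambda^\perp$ in Definition 2.1, even for a calm problem whose multiplier is normal and unique up to scaling.

**Example 6.2** Let $U=[-1,1]\times[0,1]^2$. Minimize $x_3(1)$ subject to $x(0)=0$, $x_2(1)\le0$ and
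$$\dot x_1=u_1,\qquad\dot x_2=u_2-tu_3,\qquad\dot x_3=x_1^2-x_1u_2+t^2u_3 .$$
For any trajectory put $\beta=\|x_1\|_\infty\le1$. Since $x_1$ is $1$-Lipschitz and $x_1(0)=0$, we have $\int_0^1x_1^2\ge\beta^3/3$. Therefore
$$x_3(1)\ge\frac{\beta^3}3-\beta x_2(1)-\int_0^1t(\beta-t)u_3\,dt\ge\frac{\beta^3}6-\beta x_2(1)\ge-\max\{x_2(1),0\}.$$
So $\bar u=0$ is a global minimizer, and the problem is calm in the sense of [10, Definition 6.3].

The adjoint state is $p=(0,-\ell_1,-\ell_0)$. The maximum condition in $u_3$ gives $\ell_1t\le\ell_0t^2$ for a.e. $t$, so $\Lambda=\mathbb R_+(1,0)$. Take $\ell=(1,0)$, $v=(1,0,0)\in P_0$ and $v'=(0,1,0)\in T_U(0)$. Then $H_u[t]v'=0$, and yet $\Omega_t(v,v')=1$ for all $t$.

## 7. Conclusions and future works

For strong local minimizers of the Mayer problem under assumptions (a) and (b), the Goh condition holds between the two-sided part of the singular cone and the whole of that cone. On the two-sided part, optimality yields both the existence and the sign of the derivative in the generalized Legendre-Clebsch condition. Both statements hold with one multiplier, for any closed control set and any measurable optimal control.

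With endpoint constraints, we used directions that are singular for all multipliers and whose first order effects lie in $E$. Example 6.2 shows that some restriction on the effects is necessary. It remains open which weaker quantitative cancellation property would suffice. It is also open whether the higher order conditions of Theorem 3.5 persist under endpoint constraints.
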